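# A convexity proof of the 1/M bias bound for simulation based policy iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of policy iteration for an optimal stopping problem, carried out with $M$ inner simulations, has a biased value. Belomestny, Ladkau and Schoenmakers stated conditions under which the bias is $O(1/M)$, and argued by Edgeworth series and Laplace's method. We give a short proof that uses no normal approximation. A convexity inequality places the error of each exercise decision between the derivatives of two functions whose integrals are $O(1/M)$, and one integration by parts gives the bound. We assume a bounded cash-flow, an initial state off the exercise boundary, and four regularity conditions: a uniformly nondegenerate exercise boundary, two integral bounds on first derivatives of the transition densities, and no boundary terms at the edge of the state space. These conditions supply uniformity that the original statement leaves out. Examples show that the original statement is false when read word for word, and that none of the four conditions can be omitted.

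**Key words.** Optimal stopping, Policy iteration, Nested simulation, Multilevel Monte Carlo

**AMS subject classifications.** 65C05, 60G40, 91G60

## 1. Introduction.

Policy iteration [10, 12] improves an exercise rule by comparing, at each date, the immediate payoff with the value of continuing under that rule. In high dimensions this value is estimated from $M$ inner simulations, and the cost of the method depends on how fast the resulting bias decays. A wrong decision typically occurs with probability of order $M^{-1/2}$. The main convergence result of Belomestny, Ladkau and Schoenmakers [2, Theorem 3.4] says that wrong decisions on the two sides of the exercise boundary cancel, leaving a bias of order $M^{-1}$. Their proof combines an induction over the dates, an Edgeworth series for the density of the inner sum, the implicit function theorem and Laplace's method.

Similar rates are known in neighbouring problems. Gordy and Juneja [8] obtain the rate $M^{-1}$ for loss probabilities by Taylor expansion, and [6, 7] build on their result. That argument assumes a smooth joint density of the conditional mean and the simulation error, with bounds uniform in $M$. No such density need exist here, since the inner samples may take only two values. For piecewise linear functionals of Bernoulli averages the rate $M^{-1}$ is proved in [3]. In [1] a fast rate is proved for rules that approximate the *optimal* rule. There a wrong decision near the boundary costs little, which is not true for a general policy iteration step. One could also replace the Edgeworth series by a nonuniform Berry–Esseen bound [13], but this moves the difficulty into that bound.

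In this paper we obtain the cancellation directly. The indicator of the exercise event is the derivative of a positive part. We replace the positive part by a convex function with an exponential left tail, and show that the error of a decision lies between two derivatives of small functions (Proposition 3.1 and (5.4)). To our knowledge this step is new. Its device of conditioning on all samples but one is familiar from Stein's method [14]. The other ingredients are standard: a telescoping identity for the values of two policies (cf. [1, 11]), Hoeffding's inequality, and integration by parts.

The hypotheses need a comment. Those printed in [2] lack the uniformity that the $M^{-1}$ rate requires, and read word for word they allow a bias of order at least $M^{-3/4}$ (Proposition 3.4). We therefore prove the theorem under four explicit regularity conditions, none of which can be dropped (Theorem 3.2). They hold when the smoothness, integrability and nondegeneracy assumptions of [2] are taken in the uniform form given in Corollary 3.3. In other respects we assume less. The densities need only be $C^1$ and may vanish, the inner samples need no density, and their variance need not be bounded below.

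Section 2 fixes the notation and Section 3 states the results. Section 4 records the consequences for standard and multilevel Monte Carlo. The proofs are in Section 5, and the examples are in the Appendix.

## 2. Policy iteration for optimal stopping.

Let $X_0=x_0,X_1,\dots,X_T$ be a Markov chain in an open set $D\subset\mathbb R^d$. Given $X_{j-1}=y$, the state $X_j$ has density $\mathfrak p_j(\cdot\,;y)$, where $\mathfrak p_j\in C^1(D\times D)$. The cash-flow is $Z_j=Z_j(X_j)$. The input policy is a family of stopping times $\tau_j\in\{j,\dots,T\}$, each a function of $(X_j,\dots,X_T)$. For $j<T$ put

$$C_j(x):=\mathbb E[Z_{\tau_{j+1}}\mid X_j=x],\qquad \sigma_j^2(x):=\operatorname{Var}[Z_{\tau_{j+1}}\mid X_j=x].$$

The iterated policy, its continuation value and its value are

$$\widehat\tau_j:=\min\{k: j\le k<T,\ Z_k>C_k(X_k)\}\wedge T,$$

$$\widehat C_j(x):=\mathbb E[Z_{\widehat\tau_{j+1}}\mid X_j=x],\qquad \widehat Y_0:=\mathbb E[Z_{\widehat\tau_0}].$$

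The set $\{Z_j=C_j\}$ is the exercise boundary at date $j$. For a consistent input policy the iteration is an improvement [12], but we shall not use this.

## 3. Simulation based policy iteration.

At date $j$ we start $M$ inner trajectories from $X_j$ and stop each at $\tau_{j+1}$. Let $\mathcal C_{j,M}$ be the average of their payoffs. Given the outer trajectory, all inner trajectories are independent. The simulated policy and its value are

$$\widehat\tau_{0,M}:=\min\{k<T: Z_k>\mathcal C_{k,M}\}\wedge T,\qquad \widehat Y_{0,M}:=\mathbb E[Z_{\widehat\tau_{0,M}}].$$

Our analysis of the bias rests on the following inequality.

**Proposition 3.1.** *For $b,c>0$ there are a constant $A$ and a convex $1$-Lipschitz function $\Gamma$, with $0\le\Gamma(s)-s^+\le A$ for all $s$, that have the following property. Let $(\eta_m,\widetilde\eta_m)$, $m=1,\dots,M$, be i.i.d. pairs with values in $[-b,b]^2$, and put $S=\sum\eta_m$, $\widetilde S=\sum\widetilde\eta_m$ and $\Delta=\widetilde\eta_1-\eta_1$. If $\mathbb E\Delta\ge c\,\mathbb E|\Delta|$, then*

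$$\mathbb E\Gamma(\widetilde S)-\mathbb E\Gamma(S)\ \ge\ M\,\mathbb P(S\ge0)\,\mathbb E\Delta. \tag{3.1}$$

Let $s_j$ be either the function $\sigma_j^2$, as in [2], or the constant $1$. In the first case we assume that it is bounded away from zero. Define

$$g_j:=(Z_j-C_j)/s_j,\qquad \Sigma_j(t):=\{x\in D:|g_j(x)|\le t\}.$$

As usual, $W_0^{k,1}(D)$ is the closure of $C_c^\infty(D)$ in the Sobolev space $W^{k,1}(D)$. The two spaces coincide for $D=\mathbb R^d$.

**Theorem 3.2.** *Suppose that $|Z_j|\le B$ for all $j$ and that $Z_0(x_0)\ne C_0(x_0)$. Suppose also that there are $K,\delta>0$ such that for $j=1,\dots,T-1$:*

**(a)** *the strip $\Sigma_j(\delta)$ is closed in $D$ and has an open neighbourhood $N_j\subset D$ on which $g_j$ is $C^2$, with $|\nabla g_j|\ge1/K$ and $|\nabla g_j|+|\nabla^2g_j|\le K$;*

**(b)** *$\int_D|\nabla_y\mathfrak p_{j+1}(x;y)|\,dx\le K$ for $y\in N_j$;*

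**(c)** *$\mathbb E\int_{\Sigma_j(t)}(\mathfrak p_j+|\nabla_x\mathfrak p_j|)(x;X_{j-1})\,dx\le Kt$ for $0<t\le\delta$;*

**(d)** *either $\mathfrak p_j(\cdot\,;y)\in W_0^{1,1}(D)$ for every $y$, or $\Sigma_j(\delta)$ is compact.*

*Then*

$$|\widehat Y_{0,M}-\widehat Y_0|=O(M^{-1}),\qquad M\to\infty.$$

**Discussion.** In our notation, the hypotheses of [2, Theorem 3.4] are these.

- (i) The $\mathfrak p_j$ are positive on an open domain, all their derivatives are bounded, and $\nabla_x\mathfrak p_j$ is integrable in $x$.
- (ii) The cash-flow is bounded.
- (iii) The $\sigma_j^2$ are bounded away from zero.
- (iv) Given $X_{j-1}$, the variable $Z_j-C_j$ has a twice differentiable density.
- (v) On the exercise boundary, the gradient of $(Z_j-C_j)/\sigma_j^2$ exists, does not vanish, and is bounded with bounded continuous derivatives.

At date $0$ there is no density, and we read (iv) as $Z_0(x_0)\ne C_0(x_0)$. The margin condition (3.2) of [2] requires the same. The next corollary recovers the theorem of [2] in two settings.

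**Corollary 3.3.** *Assume (i)–(iii) and $Z_0(x_0)\ne C_0(x_0)$, and take $s_j=\sigma_j^2$. Then $|\widehat Y_{0,M}-\widehat Y_0|=O(M^{-1})$ in each of the following cases.*

**(A)** *Condition (v) holds in the uniform form (a), and the $L^1(dx)$ norms of $\nabla_y\mathfrak p_j$, $\nabla_x\mathfrak p_j$ and $\nabla_x^2\mathfrak p_j$ are bounded in $y$. If $D\ne\mathbb R^d$, also $\mathfrak p_j(\cdot\,;y)\in W_0^{2,1}(D)$.*

**(B)** *The set $D$ has finite volume. For $1\le j<T$, the function $Z_j$ is continuous, $\{|Z_j-C_j|\le\delta_0\}$ is compact for some $\delta_0>0$, and (v) holds in the local sense that $g_j$ is $C^2$ near the exercise boundary with $\nabla g_j\ne0$ on it.*

Some such addition to (i)–(v) is unavoidable.

**Proposition 3.4.** *For each of the conditions (a)–(d) there is a model that satisfies (i)–(v) and all the other hypotheses of Theorem 3.2, and in which $\widehat Y_{0,M}-\widehat Y_0\ge c_0M^{-3/4}$ for some $c_0>0$ and all large $M$.*

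## 4. Standard and multilevel Monte Carlo approach.

The standard estimator of $\widehat Y_0$ averages $n$ independent copies of $Z_{\widehat\tau_{0,M}}$, at a cost of order $nM$. The multilevel estimator [2, 5] uses $m_l=2^l$ inner simulations on level $l=0,\dots,L$. Put

$$G_0=Z_{\widehat\tau_{0,m_0}},\qquad G_l=Z_{\widehat\tau_{0,m_l}}-Z_{\widehat\tau_{0,m_{l-1}}},\quad l\ge1,$$

where both terms of $G_l$ use the same outer trajectory. The estimator is the sum over $l$ of independent averages of $n_l$ copies of $G_l$, and its cost is of order $\sum n_lm_l$. We recover the orders found in [2].

**Corollary 4.1.** *Under the hypotheses of Theorem 3.2, a root-mean-square error $O(\epsilon)$ is attained by the standard estimator at cost $O(\epsilon^{-3})$, and by the multilevel estimator at cost $O(\epsilon^{-5/2})$.*

## 5. Proofs.

### 5.1. Proof of Proposition 3.1.

Let

$$\gamma(s):=\min\{1,(1+c)^{1+s/(2b)}\},\qquad \Gamma(s):=\int_{-\infty}^s\gamma(r)\,dr .$$

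Then $\Gamma$ is convex and $1$-Lipschitz, and $0\le\Gamma(s)-s^+\le A:=\Gamma(0)$. By convexity and symmetry in $m$,

$$\mathbb E\Gamma(\widetilde S)-\mathbb E\Gamma(S)\ge\mathbb E[\gamma(S)(\widetilde S-S)]=M\,\mathbb E[\gamma(S)\Delta].$$

Condition on $U:=S-\eta_1$, which is independent of $\Delta$. Since $|S-U|\le b$, we have $\gamma(U-b)\le\gamma(S)\le(1+c)\gamma(U-b)$. Hence

$$\mathbb E[\gamma(S)\Delta\mid U]\ge\gamma(U-b)\,(\mathbb E\Delta-c\,\mathbb E|\Delta|)\ge0 .$$

If $U\ge-b$, then $\gamma(S)=1$ and this conditional expectation equals $\mathbb E\Delta\ge0$. As $S\ge0$ implies $U\ge-b$, we obtain (3.1). ∎

### 5.2. Proof of Theorem 3.2.

We use two classical facts. Locally Lipschitz functions are differentiable almost everywhere, and this derivative is the weak one [4]. By Hoeffding's inequality [9], if $V$ is the centred average of $M$ i.i.d. variables with values in $[-b,b]$, then

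$$\mathbb P(|V|\ge t)\le\rho(t):=2e^{-Mt^2/(2b^2)},\qquad t\ge0. \tag{5.1}$$

The letter $\Lambda$ denotes constants independent of $M$, $x$ and $y$.

**Step 1: reduction to one date.** Define the error and the weight of the decision at date $j$ by

$$e_j(x):=\mathbb P(Z_j>\mathcal C_{j,M}\mid X_j=x)-1_{\{Z_j(x)>C_j(x)\}},\qquad w_j:=Z_j-\widehat C_j .$$

Let $\vartheta_j$ equal $\widehat\tau_{0,M}$ if $\widehat\tau_{0,M}<j$, and $\widehat\tau_j$ otherwise. Then $\vartheta_0=\widehat\tau_0$, $\vartheta_T=\widehat\tau_{0,M}$, and

$$Z_{\vartheta_{j+1}}-Z_{\vartheta_j}=1_{\{\widehat\tau_{0,M}\ge j\}}\big(1_{\{Z_j>\mathcal C_{j,M}\}}-1_{\{Z_j>C_j\}}\big)\big(Z_j-Z_{\widehat\tau_{j+1}}\big).$$

Condition on $X_0,\dots,X_j$ and on the inner simulations before date $j$. The first factor is then known. The other two are independent, with means $e_j(X_j)$ and $w_j(X_j)$. Moreover, the first factor is determined by date $j-1$. Summing over $j$ therefore gives

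$$|\widehat Y_{0,M}-\widehat Y_0|\le2B|e_0(x_0)|+\sum_{j=1}^{T-1}\mathbb E\Big|\int_Dw_je_j\,\mathfrak p_j(x;X_{j-1})\,dx\Big|. \tag{5.2}$$

The first term is exponentially small by (5.1), because $Z_0(x_0)\ne C_0(x_0)$. We now fix $j\ge1$ and drop it from the notation.

**Step 2: the error lies between two derivatives.** Let $\xi(x)$ be the payoff of one inner trajectory started at $x$, and put

$$\eta(x):=\frac{Z(x)-\xi(x)}{s(x)}=g(x)+\frac{C(x)-\xi(x)}{s(x)} .$$

This variable has mean $g(x)$ and is bounded by $b:=2B/\inf s$. If $S(x)$ is a sum of $M$ independent copies of it, then

$$e=\mathbb P(S>0)-1_{\{g>0\}},\qquad |e|\le\rho(|g|).$$

Let $x$ and $\widetilde x$ lie in a ball contained in $N$. By (b), the trajectories started at $x$ and $\widetilde x$ can be coupled so that they agree from date $j+1$ on, except with probability at most $K|\widetilde x-x|$. Hence $C$, $\widehat C$, $s$ and $w=sg+C-\widehat C$ are locally Lipschitz on $N$ with bounded gradients. Under the same coupling,

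$$\mathbb E|\eta(\widetilde x)-\eta(x)|\le\Lambda_0|\widetilde x-x| \tag{5.3}$$

for a fixed constant $\Lambda_0$.

Take $\Gamma$ from Proposition 3.1 with $c=1/(2K\Lambda_0)$, and define on $N$

$$R_\pm:=\frac1M\,\mathbb E\Gamma(\pm S)-(\pm g)^+,\qquad v:=\frac{\nabla g}{|\nabla g|^2},\qquad\partial_v:=v\cdot\nabla .$$

By (5.3), the functions $R_\pm$ are locally Lipschitz with bounded gradients. By (a), $v$ has bounded derivatives, $|v|\le K$ and $\partial_vg=1$, and the set $\{g=0\}$ is null.

Fix $x\in N$ with $g(x)\ne0$ at which $R_\pm$ are differentiable. Consider the coupled pair $(\pm\eta(x),\pm\eta(\widetilde x))$ with $\widetilde x=x\pm hv(x)$. It has $\mathbb E\Delta=h+o(h)$ and $\mathbb E|\Delta|\le K\Lambda_0h$, so Proposition 3.1 applies for small $h>0$. Dividing (3.1) by $Mh$ and letting $h\downarrow0$ yields

$$\pm\partial_vR_\pm\ge\mathbb P(\pm S\ge0)-1_{\{\pm g>0\}}\ge\pm e .$$

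Thus

$$\partial_vR_-\le e\le\partial_vR_+\qquad\text{a.e. on }N. \tag{5.4}$$

The functions $R_\pm$ are small. Indeed, $V:=S/M-g$ has mean zero and

$$0\le(g+V)^+-g^+-V1_{\{g>0\}}\le(|V|-|g|)^+ .$$

The same holds with $(-g,-V)$ in place of $(g,V)$. By (5.1) and $0\le\Gamma(s)-s^+\le A$, it follows that

$$0\le R_\pm\le r(|g|),\qquad r(t):=\frac AM+\int_t^\infty\rho(t')\,dt'. \tag{5.5}$$

**Step 3: integration by parts.** Let $\chi:=\min\{1,(2-2|g|/\delta)^+\}$. This cut-off equals $1$ on $\Sigma(\delta/2)$ and vanishes off $\Sigma(\delta)$. The part $(1-\chi)w$ of the weight contributes at most $2B\rho(\delta/2)$ to (5.2). It remains to treat the two nonnegative weights $u=(\chi w)^+$ and $u=(\chi w)^-$.

Write $p=\mathfrak p_j(\cdot\,;y)$. By (5.4), $\int uep\,dx$ lies between the two numbers $\int up\,\partial_vR_\pm\,dx$. The field $R_\pm uv$ vanishes off the closed set $\Sigma(\delta)\subset N$. Extended by zero, it is therefore bounded and locally Lipschitz on $D$, with bounded gradient. So $\int_D\operatorname{div}(pR_\pm uv)\,dx=0$ by (d): either $p$ is a $W^{1,1}$ limit of test functions, or the field has compact support. With (5.5) we get

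$$\Big|\int up\,\partial_vR_\pm\,dx\Big|=\Big|\int R_\pm\operatorname{div}(upv)\,dx\Big|\le\Lambda\int_{\Sigma(\delta)}r(|g|)\,(p+|\nabla p|)\,dx. \tag{5.6}$$

Put $y=X_{j-1}$ and take expectations. By Fubini's theorem and (c), the last integral has expectation at most

$$\frac{AK\delta}M+\int_0^\infty Kt\,\rho(t)\,dt=\frac{AK\delta+2Kb^2}{M}.$$

Hence every term of (5.2) is $O(M^{-1})$. ∎

**Remark 5.1.** The proof also covers densities that stay positive where the strip meets $\partial D$, provided the strip cuts out little of $\partial D$. Let $D$ be a bounded Lipschitz domain and $\mathfrak p_j(\cdot\,;y)\in W^{1,1}(D)$. Then $|g|\wedge\delta$ and $R_\pm uv$ extend continuously to $\partial D$. The divergence theorem adds to (5.6) a term bounded by $\Lambda\int_{\partial D\cap\{|g|<\delta\}}r(|g|)\,p\,d\mathcal H^{d-1}$. So (d) may be replaced by

$$\mathbb E\int_{\partial D\cap\{|g_j|\le t\}}\mathfrak p_j(x;X_{j-1})\,d\mathcal H^{d-1}(x)\le Kt,\qquad0<t<\delta .$$

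### 5.3. Proof of Corollary 3.3.

Condition (a) implies, for nonnegative $\psi\in W_0^{1,1}(D)$,

$$\int_{\Sigma(t)}\psi\,dx\le\Lambda t\,\|\psi\|_{W^{1,1}},\qquad t>0. \tag{5.7}$$

This is trivial for $t>\delta/2$. For $t\le\delta/2$, let $[g]_t$ be $g$ truncated to $[-t,t]$. Then

$$\int_{\Sigma(t)}\psi\,dx=\int\chi\psi\,\partial_v[g]_t\,dx=-\int[g]_t\operatorname{div}(\chi\psi v)\,dx,$$

and (5.7) follows from $|[g]_t|\le t$.

In case (A), conditions (a), (b) and (d) are assumed. Applying (5.7) to $\psi=p$ and $\psi=|\partial_ip|$ gives (c).

In case (B), bounded derivatives and finite volume give (b) on all of $D$, so $g$ is continuous. By compactness, (a) holds for small $\delta$ and $\Sigma(\delta)$ is compact, which is (d). On $\Sigma(\delta)$ the function $p+|\nabla p|$ is bounded uniformly in $y$. So (c) follows from (5.7) with a fixed test function $\psi\ge0$ equal to $1$ on $\Sigma(\delta)$. ∎

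### 5.4. Proof of Corollary 4.1.

For the standard estimator take $M=\lceil\epsilon^{-1}\rceil$ and $n=\lceil\epsilon^{-2}\rceil$.

For the multilevel estimator, note that $|e_j|\le\rho(|g_j|)$ and (c) give

$$\mathbb P(\widehat\tau_{0,M}\ne\widehat\tau_0)\le\sum_{j<T}\mathbb E|e_j(X_j)|=O(M^{-1/2}).$$

Hence $\operatorname{Var}G_l=O(m_l^{-1/2})$. Choose $m_L\in[\epsilon^{-1},2\epsilon^{-1})$ and $n_l=\lceil\epsilon^{-2}m_L^{1/4}m_l^{-3/4}\rceil$. The bias is $O(\epsilon)$ by Theorem 3.2. Since $\sum_lm_l^{1/4}=O(m_L^{1/4})$, the variance is $O(\epsilon^2)$ and the cost is $O(\epsilon^{-2}m_L^{1/2}+m_L)=O(\epsilon^{-5/2})$. ∎

## 6. Appendix.

This appendix proves Proposition 3.4. It is not used in the proofs above.

**A base model.** Let $D=\mathbb R^2$, $x=(x',x'')$, $x_0=0$, $T=3$ and $\tau_j\equiv3$. With $\operatorname{sign}0:=1$, put

$$Z_0=-2,\qquad Z_1=\tanh x'',\qquad Z_2=4+\operatorname{sign}x'+\tanh x'',\qquad Z_3=\operatorname{sign}x'.$$

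Adding $2$ makes the cash-flow nonnegative and changes nothing else. Let $X_1$ be standard normal. Given $X_1=y$, let $X_2$ be normal with mean $(\tanh y',0)$ and unit covariance. Let $X_3$ be standard normal and independent of the past.

Then $C_j=0$ and $\sigma_j=1$, and each $\mathcal C_{j,M}$ is distributed as the average $\bar\xi$ of $M$ independent random signs. Both rules continue at date $0$ and stop by date $2$, so only date $1$ contributes to the bias. Writing $\phi$ and $\Phi$ for the normal density and distribution function, we have

$$\widehat C_1(y)=4+m(y'),\qquad m(r):=2\Phi(\tanh r)-1 .$$

The function $m$ is odd and strictly increasing.

**Four modifications.** Let $\kappa$ be the probability density proportional to $(1+r^2)^{-3/4}$, let $\zeta(r)=re^{-r^2}$, and set

$$q(r;z):=\frac{\kappa(\operatorname{arsinh}r)}{\sqrt{1+r^2}}\,\big(1+\zeta(z\operatorname{arsinh}r)\big),\qquad|z|<1 .$$

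This is a positive probability density in $r$. All its derivatives are bounded, because the powers of $\operatorname{arsinh}r$ produced by $\partial_z$ are absorbed by $(1+r^2)^{-1/2}$. Also $\int|\partial_rq|\,dr$ is bounded in $z$, and $\iint|\partial_zq|\,dz\,dr\le\|\zeta'\|_{L^1}$.

Each example below is labelled by the condition that it violates. In each we compute

$$\ell(z):=\mathbb E[\widehat C_1(X_1)\mid Z_1=z]-4 .$$

**(a)** Replace $Z_1$ by $\operatorname{sign}(x')\,|\tanh x''|$ for $x''\ne0$, and by $1/2$ for $x''=0$. Then $\ell(z)=\operatorname{sign}(z)\int|m|\phi$.

**(b)** Replace $\mathfrak p_2(x;y)$ by $q(x';\tanh y'')\phi(x'')$. Then $\ell(z)=2\int_0^\infty\kappa(r)\zeta(rz)\,dr$.

**(c)** Replace the density of $X_1$ by $q(x';\tanh x'')\phi(x'')$. Then $\ell(z)=2\int_0^\infty\kappa(r)\,m(\sinh r)\,\zeta(rz)\,dr$.

**(d)** Restrict the model to $D=\mathbb R^2\setminus\{x''=0,\ |x'|\ge1\}$, and replace the density of $X_1$ by $\phi(x')\phi(x'')(1+\lambda(x')\operatorname{sign}x'')$. Here $\lambda$ is smooth, odd and nondecreasing, equal to $0$ on $[0,1]$ and to $1/2$ on $[2,\infty)$. Then $\ell(z)=\operatorname{sign}(z)\int m\lambda\phi$.

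**The hypotheses.** Conditions (i)–(iii) hold in all four examples, by the bounds on $q$. In each of them $Z_1$ has the density $k$ of the hyperbolic tangent of a standard normal variable. This density is even, positive at $0$, and smooth on $\mathbb R$, since it vanishes to infinite order at $\pm1$. Given $X_1$, the density of $Z_2$ is a mixture of $k(\cdot-3)$ and $k(\cdot-5)$. This gives (iv).

The exercise boundary is empty at dates $0$ and $2$, and in example (a) also at date $1$. In the remaining cases $g_1=\tanh x''$. This gives (v).

Finally, take $\delta=1/2$, $N_1=D\cap\{|\tanh x''|<3/4\}$ and $N_2=\varnothing$. The explicit formulas then show that each example satisfies the three conditions among (a)–(d) other than its label.

**The bias.** In every example $\ell$ is bounded and odd almost everywhere, and $\ell(z)\ge c_1\sqrt z$ for small $z>0$, with $c_1>0$. In (b) and (c) this follows by restricting the integral to $1/z\le r\le2/z$.

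The decision error $\mathbb P(\bar\xi<z)-1_{\{z>0\}}$ is odd off a finite set, and equals $-\mathbb P(\bar\xi\ge z)$ for $z>0$. The identity in Step 1 therefore gives

$$\widehat Y_{0,M}-\widehat Y_0=2\int_0^1k(z)\,(\ell(z)-z)\,\mathbb P(\bar\xi\ge z)\,dz .$$

On a fixed interval $(0,z_0]$ we have $k(z)(\ell(z)-z)\ge c_2\sqrt z$ with $c_2>0$. The range $z>z_0$ contributes an exponentially small amount, by (5.1). By the central limit theorem, $\mathbb P(\bar\xi\ge M^{-1/2})$ stays bounded away from zero. So the range $0<z\le M^{-1/2}$ contributes at least a positive multiple of $M^{-3/4}$, which proves Proposition 3.4. ∎
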